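# Sharp Convergence Rates for Stochastic Dual Subgradient Descent Without Independence or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constant step-size stochastic dual subgradient descent (SDSD), or drift-plus-penalty, allocates network resources online. Its standard guarantees need network states that are independent or mix quickly, which excludes band-limited fading and self-similar traffic. This paper derives the convergence rate from one property of the sample path: an envelope $\rho(m)$ on the fluctuations of $m$-slot sums of the dual functions. For every envelope, step size $\epsilon$ and horizon, the worst-case optimality gap is determined up to absolute constants. The classical $O(\epsilon)$ gap is guaranteed if and only if $\sum_m\rho(m)m^{-3/2}<\infty$. The gap is of order $\epsilon\log^2(1/\epsilon)$ when $\rho(m)=\sqrt m$, and of order $\epsilon^{(1-H)/H}$ when $\rho(m)=m^H$ with $H>1/2$. No policy with the same buffers has a better worst case, even if it knows the future. The bounds need no smoothness or strong convexity. As applications, the classical trade-off is recovered almost surely under Clarke fading, up to an arbitrarily small loss in the exponent, and the optimal exponent is obtained for long-range dependent traffic.

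**Index Terms**—Stochastic subgradient, constant step size, resource allocation, dependent data, utility–backlog trade-off.

## I. Introduction

Resource allocation in a wireless network means choosing powers, rates and schedules in each slot so that a utility is maximized while constraints hold on average. The distribution of the network state is rarely known. The usual remedy is to attach a price to each constraint and update the prices by SDSD [1]–[3]. A constant step size $\epsilon$ lets the prices recover from abrupt changes and keeps backlogs of order $1/\epsilon$. For i.i.d. states, the expected optimality gap after $T$ slots is $O(1/(\epsilon T)+\epsilon)$.

This guarantee relies on the present state being nearly independent of past prices. Two standard network models violate that premise. Clarke's fading process [4] is band-limited, so its past determines its future. Packet traffic is long-range dependent [5]. Such inputs do, however, obey a law of large numbers with a rate.

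Bedi and Rajawat [1] proposed to obtain the convergence rate of SDSD directly from that law, one sample path at a time. For i.i.d. states and a differentiable subgradient error, they turned the $m^{-1/2}$ rate of time averages into an error term of order roughly $\sqrt\epsilon$. Their approach raises a general question: given only how fast the time averages of the input converge, how well does the algorithm perform?

The main contribution of this paper is an answer that is tight for every rate. Suppose that $m$-slot sums deviate from their mean by at most $\rho(m)$. The table gives the resulting long-run gap, next to what the two existing sample-path arguments yield under the same assumption (see Sec. III-C).

| Envelope $\rho(m)$ | Frame argument [6] | Argument of [1] | This paper (tight) |
|---|---|---|---|
| $m^H$, $0<H<1/2$ | $\epsilon^{(1-H)/(2-H)}$ | $\epsilon^{1-H}$ | $\epsilon$ |
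| $\sqrt m$ | $\epsilon^{1/3}$ | $\epsilon^{1/2}$ | $\epsilon\log^2(1/\epsilon)$ |
| $m^H$, $1/2<H<1$ | $\epsilon^{(1-H)/(2-H)}$ | $\epsilon^{1-H}$ | $\epsilon^{(1-H)/H}$ |

The matching converse applies to all policies, including clairvoyant ones. SDSD therefore has the optimal worst-case utility–buffer trade-off for every envelope, without knowing the envelope.

The second contribution is a version for random inputs that requires only moment bounds on partial sums. It covers Clarke fading, fractional Gaussian traffic and replayed traces.

Sec. II formulates the problem, and Sec. III describes the algorithm. Sec. IV contains the main results, Sec. V applies them, and Sec. VI concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. Vector inequalities and $[\cdot]_+$ act entrywise. An interval is a finite set of consecutive slots. Positive constants denoted by $c$ may change between occurrences and are absolute unless stated otherwise.

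### A. Related work

Drift-plus-penalty attains the classical trade-off for finite-state Markov inputs [7]. For subgradient methods, Duchi et al. [8] give rates in terms of mixing times, which are infinite for band-limited fading. Chandak et al. [9] treat long-range dependent noise, for strongly monotone problems in which the noise is additive. Here the dual function may be flat or have kinks, and the noise depends on the price.

Sample-path analysis comes from averaging theory [10], which underlies [1], and from universal scheduling [6]. Lu, Meng and De Sa [11] derive rates from partial sums of gradient errors, assuming smooth objectives. Sharifnassab, Tsitsiklis and Golestani [12] bound the distance between Max-Weight and its fluid model by the cumulative arrival fluctuation. Their result assumes a fixed finite set of schedules and has a network-dependent constant. Nonsmooth subgradient descent on shuffled data is studied in [13], [14].

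Several ideas below come from probability theory. The series $\sum\rho(m)m^{-3/2}$ has the form of the Maxwell–Woodroofe condition [15]. The dyadic recursion in Lemma 1 resembles the one used by Peligrad and Utev [16] for maxima of stationary sums, and the factor $\log^2$ is that of the Rademacher–Menshov inequality. The new step is to close such a recursion for the iterates of a nonsmooth feedback algorithm.

## II. Problem Formulation

### A. Motivation: D2D caching over correlated channels

In the device-to-device (D2D) example of [1], a mobile user selects a cache $i$ in each slot and pays it an amount $y\in[C_{\min},C_{\max}]$. This buys transmit power $y/c^i$, where $c^i$ is the price of power at that cache. The user receives the rate
$$\min\{r_{\max},\,W\log_2(1+y|h^i_t|^2/(\alpha c^i))\},$$
where $h_t^i$ is the channel, $W$ the bandwidth and $\alpha$ the noise level. The user maximizes $U(r)-y$, subject to the average rate being at least $r\in[0,r_{\max}]$.

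For a moving user, $h^i_t$ is usually modeled as a complex Gaussian process with spectrum confined to the Doppler band. Its values are far from independent across slots.

### B. Stochastic resource allocation

In slot $t$, the controller observes a state $\varphi_t$ and chooses $x_t$ in a compact convex set $\mathcal X$ and $p_t\in\Pi(\varphi_t)$. It earns a concave utility $f_0(x_t)$ and produces a constraint vector $s_t=s(\varphi_t,x_t,p_t)\in\mathbb R^K$. For an unknown reference distribution of $\varphi$, the benchmark is
$$\mathsf P=\sup\{f_0(x):\ \mathbb E\,s(\varphi,x,p_\varphi)\ge0,\ x\in\mathcal X,\ p_\varphi\in\Pi(\varphi)\}.\tag{1}$$
No convexity is required of $s$ or $\Pi$.

A *policy with buffer $B$* is any sequence of actions, backlogs $Q_t\in[0,B]^K$ and discards $d_t\ge0$ such that
$$Q_{t+1}\ge Q_t-s_t-d_t .$$
It may depend on the whole state sequence. Discards cost $\ell>0$ per unit, so the net utility is
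$$U_T=\frac1T\sum_{t<T}\big(f_0(x_t)-\ell\|d_t\|_1\big).$$

## III. Solution via Dual Descent

### A. Basic assumptions

The per-slot dual function is
$$g_t(\lambda)=\max_{x\in\mathcal X,\ p\in\Pi(\varphi_t)}\ f_0(x)+\langle\lambda,s(\varphi_t,x,p)\rangle ,\tag{2}$$
where the maximum is assumed to be attained and measurable in the state. Let $g$ be its mean under the reference distribution.

Prices lie in $\Lambda=[0,\ell]^K$, whose diameter is $R=\ell\sqrt K$. Put $\mathsf D=\min_\Lambda g=g(\lambda^\star)$. Weak duality gives $\mathsf D\ge\mathsf P$. Write $e_t=g_t-g$ and $e_I=\sum_{t\in I}e_t$.

Each result uses (A1) together with either (A2) or (A3).

**A1. Bounded subgradients:** $\|s(\cdot)\|\le G$.

**A2. Fluctuation envelope:** For all intervals $I$ and all $u,u'\in\Lambda$,
$$|e_I(u)-e_I(u')|\le\rho(|I|)\,\|u-u'\|.$$
Here $\rho$ is an *envelope*: $\rho(m)$ is nondecreasing, $\rho(m)/m$ is nonincreasing, and $\rho(1)=G$.

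**A3. Moment growth:** The states are random. For some $H\in[1/2,1)$, $q\ge\max\{4,2K\}$ and $\sigma\ge G$, all intervals $I$ and all fixed $u,u'\in\Lambda$ satisfy
$$\|e_I(u)-e_I(u')\|_{L^q}\le\sigma|I|^H\|u-u'\|.$$

Assumption (A2) is deterministic. If only the arrivals vary, it is a two-sided burstiness constraint on them. The normalization $\rho(1)=G$ can always be arranged by enlarging $G$ or replacing $\rho$ with $\max\{\rho,G\}$.

### B. The stochastic dual subgradient algorithm

SDSD starts from any $\lambda_0\in\Lambda$, plays a maximizer of (2) at $\lambda_t$, and sets
$$\lambda_{t+1}=\mathcal P_\Lambda(\lambda_t-\epsilon s_t),\tag{3}$$
where $\mathcal P_\Lambda$ is the Euclidean projection. It is a policy with buffer $B=\ell/\epsilon$, with backlogs $Q_t=\lambda_t/\epsilon$ and discards $d_t=[Q_t-s_t-B\mathbf 1]_+$.

A *run* is any sequence obeying (3), with any initial point and any tie-breaking. Since $s_t$ is a subgradient of $g_t$ at $\lambda_t$ and the projection is nonexpansive,
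$$\|\lambda_{t+1}-u\|^2\le\|\lambda_t-u\|^2+2\epsilon\big(g_t(u)-g_t(\lambda_t)\big)+\epsilon^2G^2,\qquad u\in\Lambda.\tag{4}$$

### C. Known results

Define the average dual gap and the correlation term by
$$\Delta_T=\frac1T\sum_{t<T}\big(g(\lambda_t)-\mathsf D\big),\qquad C_T=\max_{u\in\Lambda}\Big|\frac1T\sum_{t<T}\big(e_t(\lambda_t)-e_t(u)\big)\Big|.$$
Summing (4) with $u=\lambda^\star$ gives the standard estimate
$$\Delta_T\le\mathcal E_T:=\frac{R^2}{2\epsilon T}+\frac{\epsilon G^2}2+C_T.\tag{5}$$

For i.i.d. states and a nonanticipating run, the sum in $C_T$ is a martingale for each $u$. Without that structure, two arguments are available. The frame argument [6] freezes the price for $m$ slots and leads to an error of order $\epsilon G^2m+R\rho(m)/m$. The argument of [1] sums by parts over epochs of $m\approx R/(\epsilon G)$ slots and leads to $R\rho(m)/m$.

Both allow the price to travel a distance $\epsilon Gm$ in $m$ slots. The analysis below shows that it typically travels much less.

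## IV. Convergence Rate Results

The results are stated first for generic stochastic subgradient descent (SSD), then for resource allocation, and finally for random inputs.

### A. Convergence rate for the SSD algorithm

In this subsection, $\Lambda$ may be any compact convex set of diameter $R$, and $g$ any continuous function on it. Assumption (A1) means that the $g_t$ are convex and $G$-Lipschitz and that (3) uses subgradients of norm at most $G$.

For an envelope $\rho$ and $0<\epsilon\le R/G$, define
$$A_J=\sum_{j=0}^J\frac{\rho(2^j)}{2^{j/2}},\qquad J(\epsilon)=\min\{J\ge1:\ \epsilon2^{J/2}A_J\ge R\},\qquad A(\epsilon)=A_{J(\epsilon)}.$$
Since $\rho(2m)\le2\rho(m)$, we have $A_J\le(1+\sqrt2)A_{J-1}$. Hence
$$R\le\epsilon\,2^{J(\epsilon)/2}A(\epsilon)\le4R.\tag{6}$$

**Theorem 1.** *Fix an envelope $\rho$, a diameter $R$, a step size $\epsilon\le R/G$ and a horizon $T\ge1$.*

*(a) Under (A1) and (A2), every run satisfies*
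$$\Delta_T\le\mathcal E_T\le\frac{4R^2}{\epsilon T}+70\,\epsilon A(\epsilon)^2.\tag{7}$$

*(b) The supremum of $\Delta_T$ over all such problems and runs, in all dimensions, is within absolute constant factors of*
$$\min\Big\{GR,\ \frac{R^2}{\epsilon T}+\epsilon A(\epsilon)^2\Big\}.$$

Thus dependence replaces the subgradient bound $G$ of the classical rate by $A(\epsilon)$. Three cases are of particular interest.

- The quantity $A(\epsilon)$ stays bounded as $\epsilon\to0$ exactly when $\sum_m\rho(m)m^{-3/2}<\infty$.
- If $\rho(m)=G\sqrt m$, then $A(\epsilon)=G(J(\epsilon)+1)$. The long-run gap is of order $\epsilon G^2\log^2(2R/(\epsilon G))$.
- If $\rho(m)=Gm^H$ with $1/2<H<1$, the long-run gap is of order $GR(\epsilon G/R)^{(1-H)/H}$, with constants depending on $H$. The choice $\epsilon=(R/G)T^{-H}$ gives $\Delta_T=O(GR\,T^{H-1})$. The algorithm then converges as fast as the time averages of its input.

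Because $\lambda_0$ is arbitrary, (7) also applies from the moment of any abrupt change, without a restart.

The proof rests on the following lemma, which assumes nothing about the errors.

**Lemma 1.** *Let (A1) hold, let $J\ge1$, and let $M$ be a positive multiple of $2^J$. Let $\mathcal D_j$ be the partition of $[0,M)$ into intervals of length $2^j$. For $1\le j\le J$ and $I\in\mathcal D_j$, put $\eta_j=R\,2^{(j-J)/2}$ and*
$$b_I=\max_{I'\subseteq I}\ \max_{u,u'\in\Lambda}\frac{|e_{I'}(u)-e_{I'}(u')|}{\|u-u'\|+\eta_j},\qquad a_j=\Big(\frac1M\sum_{I\in\mathcal D_j}b_I^2\Big)^{1/2},\qquad S=\sum_{j=1}^Ja_j,$$
*where $I'$ ranges over subintervals. Put $\theta=R\,2^{-J/2}$. Then for every $\epsilon>0$, every run and every $T\le M$,*
$$T\mathcal E_T\le\frac{R^2}\epsilon+M\big(\epsilon G^2+24\epsilon S^2+11\theta S\big).\tag{8}$$
*If moreover $M=2^J\le2T$, then*
$$\mathcal E_T\le\frac{4R^2}{\epsilon T}+70\,\epsilon(G+S)^2.\tag{9}$$

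*Proof:* For $I\in\mathcal D_j$, let $m=2^j$ and let $\bar\lambda_I$ be the mean of the iterates in $I$. Define
$$v_I^2=\frac1m\sum_{t\in I}\|\lambda_t-\bar\lambda_I\|^2=\frac1{m^2}\sum_{k,t\in I,\ k<t}\|\lambda_t-\lambda_k\|^2,$$
$$W_I=\sum_{t\in I}\Big(g(\lambda_t)-\mathsf D+\frac{\epsilon G^2}2\Big),\qquad F_I=\max_{I'\subseteq I}\Big|\sum_{t\in I'}\big(e_t(\lambda_t)-e_t(\bar\lambda_I)\big)\Big|.$$
These measure the spread, the gap and the correlation inside $I$. Note that $F_I=0$ when $j=0$. For $j\ge1$, abbreviate $v=v_I$, $b=b_I$ and $\eta=\eta_j$.

*Step 1: the gap and the correlation bound the spread.* Take $k<t$ in $I$ and sum (4) over $\tau\in[k,t)$ with $u=\lambda_k$. Decompose
$$g_\tau(\lambda_k)-g_\tau(\lambda_\tau)=[g(\lambda_k)-g(\lambda_\tau)]+[e_\tau(\lambda_k)-e_\tau(\bar\lambda_I)]+[e_\tau(\bar\lambda_I)-e_\tau(\lambda_\tau)].$$
Using $g(\lambda_\tau)\ge\mathsf D$, we obtain
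$$\|\lambda_t-\lambda_k\|^2\le2\epsilon\Big[(t-k)\Big(g(\lambda_k)-\mathsf D+\frac{\epsilon G^2}2\Big)+b\big(\|\lambda_k-\bar\lambda_I\|+\eta\big)+F_I\Big].$$
Now sum over the at most $m^2/2$ pairs. For each $k$ we have $\sum_{t>k}(t-k)\le m^2/2$, and $\sum_k\|\lambda_k-\bar\lambda_I\|\le mv$. Therefore
$$v^2\le\epsilon(W_I+F_I)+\epsilon b(2v+\eta).\tag{10}$$

*Step 2: the spread bounds the growth of the correlation.* Let $I_1,I_2$ be the halves of $I$. Their means are equidistant from $\bar\lambda_I$, and by Jensen's inequality that distance is at most $v$. Splitting $I'$ between the halves and changing the reference point in each gives
$$F_I\le F_{I_1}+F_{I_2}+2b(v+\eta).\tag{11}$$

*Step 3: a recursion over scales.* Put $Y_I=W_I+F_{I_1}+F_{I_2}$. By (10) and (11), $v^2\le\epsilon Y_I+4\epsilon b(v+\eta)$. Completing the square gives $(v-2\epsilon b)^2\le\epsilon Y_I+(\eta+2\epsilon b)^2$, so
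$$v\le\sqrt{\epsilon Y_I}+\eta+4\epsilon b.$$
Substituting into (11),
$$W_I+F_I\le Y_I+2b\sqrt{\epsilon Y_I}+4b\eta+8\epsilon b^2.$$

Let $X_j=M^{-1}\sum_{I\in\mathcal D_j}(W_I+F_I)$, and note that $M^{-1}\sum_{I\in\mathcal D_j}Y_I=X_{j-1}$. The Cauchy–Schwarz inequality gives $M^{-1}\sum_{I\in\mathcal D_j}b_I\le a_j2^{-j/2}$. Applying it also to the square-root term, and using $\eta_j2^{-j/2}=\theta$,
$$X_j\le X_{j-1}+2a_j\sqrt{\epsilon X_{j-1}}+4\theta a_j+8\epsilon a_j^2.$$
Hence $X^*=\max_{0\le j\le J}X_j$ satisfies
$$X^*\le X_0+2S\sqrt{\epsilon X^*}+4\theta S+8\epsilon S^2.$$
Since $2S\sqrt{\epsilon X^*}\le X^*/4+4\epsilon S^2$, it follows that
$$X_J-X_0\le\tfrac13X_0+16\epsilon S^2+\tfrac{16}3\theta S.\tag{12}$$

*Step 4: solving for the correlation.* Let $C^*=\max_{T\le M}TC_T/M$. In each $I\in\mathcal D_J$, replacing the reference point $u$ by $\bar\lambda_I$ costs at most $b_I(R+\eta_J)=2Rb_I$. Thus
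$$C^*\le\frac1M\sum_{I\in\mathcal D_J}(F_I+2Rb_I)\le X_J-X_0+2\theta S.$$
On the other hand, (5) gives
$$X_0=\Delta_M+\frac{\epsilon G^2}2\le\frac{R^2}{2\epsilon M}+\epsilon G^2+C^*.$$
Combining these two bounds with (12) yields
$$C^*\le\frac{R^2}{4\epsilon M}+\frac{\epsilon G^2}2+24\epsilon S^2+11\theta S,$$
which implies (8). When $M=2^J$, we have $M\theta S=R\sqrt M\,S\le R^2/(4\epsilon)+\epsilon MS^2$, and (9) follows. ∎

*Proof of Theorem 1:* Write $J=J(\epsilon)$ and $A=A(\epsilon)$. Under (A2), $a_j\le\rho(2^j)2^{-j/2}$. So $G+S\le A$ whenever Lemma 1 is applied with at most $J$ levels.

If $T\ge2^J$, apply (8) with $M=2^J\lceil T/2^J\rceil\le2T$. By (6), $\theta\le\epsilon A$, so the expression in parentheses in (8) is at most $35\epsilon A^2$. If $T<2^J$, apply (9) with $\max\{1,\lceil\log_2T\rceil\}$ levels. This proves (a). Part (b) is proved in Appendix A. ∎

### B. Convergence rate for the SDSD algorithm

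The same quantity $\mathcal E_T$ controls the allocated resources.

**Theorem 2.** *(a) Under (A1), every run of SDSD satisfies*
$$f_0\Big(\frac1T\sum_{t<T}x_t\Big)\ge U_T\ge\mathsf P-\mathcal E_T.$$
*On the same states, no policy with buffer $B=\ell/\epsilon$ has net utility above $U_T+3\mathcal E_T$. If $\|\lambda^\star\|_\infty\le\ell/2$, the constraint violation of SDSD satisfies*
$$\Big\|\Big[-\frac1T\sum_{t<T}s_t\Big]_+\Big\|_1\le\frac{8\mathcal E_T}{\ell}.$$

*(b) For every envelope $\rho$, every $R>0$ and every $\epsilon\le R/G$, there is a strictly feasible problem with $\ell\sqrt K=R$ that satisfies (A1) and (A2), on which every policy with buffer $\ell/\epsilon$ has*
$$\limsup_{T\to\infty}U_T\le\mathsf P-c\,\epsilon A(\epsilon)^2.$$

Together with (7), this shows that $\epsilon A(\epsilon)^2$ is the order of the smallest worst-case loss achievable with these buffers. SDSD attains it with no knowledge of $\rho$, of the distribution, or of the future.

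*Proof:* For SDSD, $[Q_t-s_t]_+=Q_{t+1}+d_t$, and $Q_{t+1}$ equals $B$ in each entry where $d_t>0$. Hence
$$\|Q_{t+1}\|^2+2B\|d_t\|_1\le\|Q_t\|^2-2\langle Q_t,s_t\rangle+G^2.$$
Multiply by $\epsilon/2$, substitute $\langle\lambda_t,s_t\rangle=g_t(\lambda_t)-f_0(x_t)$, and sum over $t$. For every $u\in\Lambda$,
$$U_T\ge\frac1T\sum_{t<T}g_t(\lambda_t)-\frac{R^2}{2\epsilon T}-\frac{\epsilon G^2}2\ge\mathsf D+\frac1T\sum_{t<T}e_t(u)-\mathcal E_T.\tag{13}$$
Since $g_t(0)=\max f_0$ does not depend on the state, $e_t(0)=0$. Taking $u=0$ and using the concavity of $f_0$ proves the first claim.

Next, any policy with buffer $B$, written with primes, satisfies
$$f_0(x_t')\le g_t(\lambda^\star)+\langle\lambda^\star,Q'_{t+1}-Q'_t+d'_t\rangle.$$
Sum this inequality, and use $K\ell B=R^2/\epsilon\le2T\mathcal E_T$ together with (13) at $u=\lambda^\star$. The result is
$$U'_T+\frac{\ell-\|\lambda^\star\|_\infty}T\sum_{t<T}\|d'_t\|_1\le U_T+3\mathcal E_T,$$
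which proves the second claim. Applied to SDSD itself, it gives $\ell\sum_{t<T}\|d_t\|_1\le6T\mathcal E_T$ when $\|\lambda^\star\|_\infty\le\ell/2$. The third claim then follows from $-\sum_{t<T}s_t\le\sum_{t<T}d_t+B\mathbf 1$.

Part (b) is proved in Appendix A. ∎

### C. Convergence rate for random inputs

A random input may eventually violate any given envelope. However, Lemma 1 depends only on mean squares of the block fluctuations, so moment bounds suffice.

**Theorem 3.** *Let (A1) hold.*

*(a) Let $\{\varphi_t\}$ be stationary, and let (A3) hold with $H>1/2$ and $q>K/(H-1/2)$. There are random variables $Z_\epsilon$ such that, almost surely, for all $\epsilon\le R/\sigma$, all $T$ and all runs,*
$$\mathcal E_T\le Z_\epsilon\Big[\frac{R^2}{\epsilon T}+\sigma R\Big(\frac{\epsilon\sigma}R\Big)^{(1-H)/H}\Big].\tag{14}$$
*They satisfy $\sup_\epsilon\mathbb EZ_\epsilon^{q/2}<\infty$, and $Z_\epsilon=O(\log^{3/q}(1/\epsilon))$ almost surely as $\epsilon\to0$.*

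*(b) Let (A3) hold with $H=1/2$ and $\sigma=\sigma_0\sqrt q$ for every admissible $q$, where $\sigma_0\ge G$. Stationarity is not required. For $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all runs with all step sizes satisfy*
$$\mathcal E_T\le\frac{4R^2}{\epsilon T}+c\,\epsilon\sigma_0^2\big(K\log T+\log(1/\delta)\big)\log^2T.$$

*Proof:* Appendix B shows that, for $I\in\mathcal D_j$,
$$\|b_I\|_{L^q}\le c\,\sigma\,2^{jH}\,2^{(J-j)K/q}.\tag{15}$$

(a) Let $J\ge1$ be the smallest integer with $\epsilon\sigma2^{JH}\ge R$, so that $\epsilon\sigma2^{JH}\le2R$. Put $\bar A=\sigma2^{J(H-1/2)}$ and $S^*=\sum_{j=1}^J\sup_Ma_j$.

At each level, the $b_I^2$ form a stationary sequence. The maximal ergodic inequality bounds the $L^{q/2}$ norm of the supremum of its running averages by $\frac q{q-2}\|b_I^2\|_{L^{q/2}}$. With (15),
$$\|S^*\|_{L^q}\le c\bar A\sum_{i\ge0}2^{-i(H-1/2-K/q)},$$
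and the series converges.

The choice of $J$ gives $G\le\bar A$, $\theta\le\epsilon\bar A$, $2^J\epsilon\bar A^2\le4R^2/\epsilon$ and
$$\epsilon\bar A^2\le4\sigma R(\epsilon\sigma/R)^{(1-H)/H}.$$
Applying (8) with $M=2^J\lceil T/2^J\rceil\le T+2^J$ yields (14) with $Z_\epsilon=145(1+S^*/\bar A)^2$.

This variable depends on $\epsilon$ only through $J=O(\log(1/\epsilon))$. Markov's inequality gives $\mathbb P(Z_\epsilon>J^{3/q})=O(J^{-3/2})$, and the Borel–Cantelli lemma gives the almost sure bound.

(b) Take $J=\lceil\log_2T\rceil$, $M=2^J$ and $q=4KJ+\log(1/\delta)$. By (15) and the triangle inequality in $L^{q/2}$, $\|a_j\|_{L^q}\le c\sigma_0\sqrt q$. By Markov's inequality, $S\le c\sigma_0J\sqrt q$ with probability at least $1-e^{-q}\ge1-\delta$. Now apply (9). ∎

## V. Application to Correlated Channels and Traffic

This section verifies (A3) for three input models. The conclusions hold for every problem (1) satisfying (A1), including the D2D example. The reference distribution is the marginal law of $\varphi_t$.

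The first two models use the following lemma, proved in Appendix C.

**Lemma 2.** *Let $\varphi_t\in\mathbb R^n$ consist of independent stationary Gaussian processes with zero mean, unit variance and autocorrelations $\kappa_1,\dots,\kappa_n$. Suppose that each component satisfies*
$$\operatorname{Var}\Big(\sum_{t<m}\varphi_t^i\Big)+m\sum_{|k|<m}\kappa_i(k)^2=O(m^{2H}).\tag{16}$$
*Then, under (A1), assumption (A3) holds with exponent $H$ for every admissible $q$ and some $\sigma$ depending on $q$.*

### A. Clarke fading

In Clarke's model, each in-phase and quadrature component has the Bessel autocorrelation
$$\kappa(k)=\frac1\pi\int_0^\pi\cos(\omega k\cos\vartheta)\,d\vartheta,$$
where $\omega\in(0,\pi)$ is the normalized Doppler frequency. The spectrum vanishes on an interval, so by the Szegő–Kolmogorov formula the process is perfectly predictable from its past.

**Corollary 1.** *Under Clarke fading, for every $\zeta>0$ there is an almost surely finite $Z$ such that, for all sufficiently small $\epsilon$, all $T$ and all runs,*
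$$\mathcal E_T\le Z\,\epsilon^{-\zeta}\Big(\frac1{\epsilon T}+\epsilon\Big).$$

*Proof:* The standard decay of the Bessel function gives $\kappa(k)^2=O(1/|k|)$. Also,
$$\operatorname{Var}\Big(\sum_{t<m}\varphi^i_t\Big)=\frac1\pi\int_0^\pi\Big|\sum_{t<m}e^{\mathrm it\omega\cos\vartheta}\Big|^2d\vartheta\le\frac1\pi\int_0^\pi\min\Big\{m^2,\frac{\pi^2}{\omega^2\cos^2\vartheta}\Big\}d\vartheta=O(m).$$
The left side of (16) is therefore $O(m\log m)$. Apply Theorem 3(a) with $H$ close to $1/2$ and $q$ large. ∎

In particular, $\epsilon=T^{-1/2}$ gives the almost sure rate $T^{-1/2+\zeta}$ for every $\zeta>0$. The rate stated in [1] is $T^{-1/4}$, for i.i.d. channels with a differentiable error.

### B. Self-similar traffic

Fractional Gaussian noise with Hurst index $H\in(1/2,1)$ has autocorrelation
$$\kappa(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big).$$

**Corollary 2.** *Let each component of $\varphi_t$ be a Clarke process or a fractional Gaussian noise with index in $(1/2,H]$, where $1/2<H<1$. For fixed $\ell$, SDSD with buffer $B$ satisfies*
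$$\mathbb E\limsup_{T\to\infty}(\mathsf P-U_T)=O(B^{-(1-H)/H})\quad\text{as }B\to\infty.$$
*There is a problem of this kind with $K=1$ on which, almost surely, every policy with buffer $B$ loses $\Omega(B^{-(1-H)/H})$.*

The exponent is familiar from Norros's uncontrolled storage model [17]. The corollary shows that SDSD achieves it for any fixed number of coupled constraints.

*Proof:* For fractional Gaussian noise of index $H$, the variance in (16) equals $m^{2H}$. Since $0\le\kappa\le1$,
$$m\sum_{|k|<m}\kappa(k)^2\le m\big(m^{2H}-(m-1)^{2H}\big)\le2m^{2H}.$$
The upper bound follows from Lemma 2 and Theorems 2(a) and 3(a).

For the converse, let $\varphi_t$ be a scalar noise of index $H$. Take $x\in[0,1]$, $f_0(x)=-\ell x/2$ and $s_t=x_t-\operatorname{sign}\varphi_t$, so that $\mathsf P=0$. Put $Y=\sum_{t<m}\operatorname{sign}\varphi_t$.

Since $\mathbb E[Y\sum_{t<m}\varphi_t]=\sqrt{2/\pi}\,m^{2H}$, we have $\|Y\|_{L^2}\ge\sqrt{2/\pi}\,m^H$. Lemma 2 gives $\|Y\|_{L^4}=O(m^H)$. Hölder's inequality and symmetry then give $\mathbb E[Y]_+\ge c_Hm^H$ for some $c_H>0$.

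Choose $m=\lceil(2B/c_H)^{1/H}\rceil$, so that $\mathbb E[Y-B]_+\ge B$. Every policy has $\sum_{t<m}(x_t+d_t)\ge[Y-B]_+$, and the same holds in every shifted window. Averaging over shifts and applying the ergodic theorem gives $\limsup_TU_T\le-\ell B/(2m)$ almost surely. ∎

### C. Replayed traces

**Corollary 3.** *Let $L$ recorded states be replayed repeatedly in a uniformly random order, drawn either once or afresh for each pass. For $T\ge2$ and $\epsilon=R/(G\sqrt{KT}\log^{3/2}T)$, with probability at least $1-1/T$,*
$$\Delta_T\le c\,GR\sqrt{K/T}\,\log^{3/2}T .$$

*Proof:* Complete passes contribute nothing to $e_I$. What remains is at most two samples drawn without replacement. Hoeffding's inequality holds for such samples [18], so the hypothesis of Theorem 3(b) holds with $\sigma_0=cG$. ∎

The same proof applies to any convex Lipschitz finite sum. In fixed dimension, the rate is within logarithms of $T^{-1/2}$, uniformly in $L$. The dimension-free rates in [13], [14] are, up to logarithms, $L^{1/4}T^{-1/2}$ with reshuffling and $\min\{T^{-1/4},\sqrt{L/T}\}$ with a single shuffle.

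## VI. Conclusions

The worst-case convergence rate of constant step-size SDSD has been determined, up to absolute constants, for every fluctuation envelope. The same expression gives the best worst-case utility–buffer trade-off of any policy. The analysis is deterministic, and it extends to random inputs that do not mix.

The general converse uses a number of constraints that grows as $\epsilon$ decreases. One constraint suffices for Hurst indices above $1/2$. Whether the factor $\log^2(1/\epsilon)$ at $\rho(m)=\sqrt m$ is necessary in a fixed dimension is not settled here.

## Appendix A: Proofs of Theorems 1(b) and 2(b)

In the construction, each queue receives a burst of service just before a burst of arrivals, so the service comes too early to be used. The bursts are superpositions of tent functions, as in the classical examples showing that the embedding $B^{1/2}_{2,1}\subset L^\infty$ is sharp.

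Write $J=J(\epsilon)$, $A=A(\epsilon)$ and $\alpha_j=\rho(2^j)2^{-j/2}$. Set $K=2^{J+20}$, $\ell=R/\sqrt K$ and $B=\ell/\epsilon$. By (6),
$$A/4096\le B\le A/1024.\tag{17}$$

*Selecting scales.* Call $j\in\{0,\dots,J\}$ *dominant* if $\alpha_j\ge\alpha_i2^{-|i-j|/4}$ for all $i\in\{0,\dots,J\}$. Let $\mathcal J$ be the set of dominant indices. For each $i$, any $j$ that maximizes $\alpha_j2^{-|i-j|/4}$ is dominant, by the triangle inequality. Consequently,
$$A\le\sum_{j\in\mathcal J}\alpha_j\sum_{k\in\mathbb Z}2^{-|k|/4}\le12\sum_{j\in\mathcal J}\alpha_j.$$
For dominant indices $j<k$, the definition also gives
$$\rho(2^j)\le2^{-(k-j)/4}\rho(2^k),\qquad\frac{\rho(2^k)}{2^k}\le2^{-(k-j)/4}\,\frac{\rho(2^j)}{2^j}.\tag{18}$$

*The burst.* On the cycle $\mathbb Z_K$, let $|i|$ be the distance to $0$. Define
$$\tau_j(i)=[1-|i|2^{-j}]_+,\qquad w=\frac1{36}\sum_{j\in\mathcal J}\alpha_j\tau_j.$$
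Then $w(0)\ge A/432\ge2B$.

The tents are nonnegative, with $\|\tau_j\|^2\le2^j$ and $\|\tau_j(\cdot+1)-\tau_j\|^2=2^{1-j}$. Hence
$$\|\tau_j(\cdot+m)-\tau_j\|\le\sqrt2\,2^{j/2}\min\{1,m2^{-j}\}.$$
It follows that
$$\|w(\cdot+m)-w\|\le\frac{\sqrt2}{36}\Bigg[\sum_{j\in\mathcal J,\ 2^j\le m}\rho(2^j)+\sum_{j\in\mathcal J,\ 2^j>m}\frac{m\rho(2^j)}{2^j}\Bigg]\le\frac{\rho(m)}2.\tag{19}$$
The last step holds because each sum is at most $\rho(m)/(1-2^{-1/4})\le6.3\rho(m)$, by (18) and the two monotonicity properties of $\rho$.

*The problem.* The state is the $K$-periodic vector $\xi_t$ with entries
$$\xi_t(i)=w(t+1-i)-w(t-i).$$
The reference distribution is uniform over one period, and it has mean zero. The controller can buy extra service $x\in[0,\gamma]^K$, where $\gamma=B/(4K)$. Set
$$f_0(x)=-\tfrac\ell2\|x\|_1,\qquad s_t=\xi_t+x_t.$$

Since $A\le G\sum_{j\le J}2^{j/2}\le G\sqrt K$, we have $\|x\|\le G/4$. By (19), $\|\xi_t\|\le G/2$. So (A1) holds. Moreover,
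$$g(\lambda)=\gamma\sum_i[\lambda(i)-\ell/2]_+,\qquad e_t(\lambda)=\langle\lambda,\xi_t\rangle,$$
so (A2) follows from (19) by telescoping. Finally, $\mathsf P=\mathsf D=0$, and $x=\gamma\mathbf 1$ is strictly feasible.

A *window* of queue $i$ consists of $K/2$ slots starting at a time $t_0\equiv i\pmod K$. Throughout a window, $\xi_t(i)\le0$. After its first $2^J$ slots, the cumulative sum of $\xi_t(i)$ equals $-w(0)\le-2B$. For $T\ge2K$, each queue has at least $\lfloor T/K\rfloor-1\ge T/(3K)$ complete windows in $[0,T)$.

*Proof of Theorem 2(b).* A backlog can rise by at most $B$ during a window. Any policy must therefore buy or discard at least $B$ units in each window, at a cost of at least $\ell B/2$. Summing over the $K$ queues gives
$$U_T\le-\ell B/6=-\epsilon B^2/6\qquad(T\ge2K).$$
The claim follows from (17). ∎

*Proof of Theorem 1(b).* For the upper bound, combine (7) with $\Delta_T\le2GR$. The latter holds because $g=g_0-e_0$ is $2G$-Lipschitz.

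For the lower bound, every run on the problem above satisfies $Q_{t+1}(i)\ge\min\{B,Q_t(i)-\xi_t(i)-\gamma\}$. By induction within a window,
$$Q_{t_0+k}(i)\ge\min\Big\{B,\,-\sum_{t=t_0}^{t_0+k-1}\xi_t(i)\Big\}-k\gamma.$$
For $K/4\le k<K/2$, this is at least $7B/8$, so $\lambda_{t_0+k}(i)-\ell/2\ge\ell/4$. Each window thus contributes at least $(K/4)\gamma\ell/4=\epsilon B^2/64$ to $T\Delta_T$. Hence $\Delta_T\ge\epsilon B^2/192$ for $T\ge2K$.

Next consider the scalar problem with $\Lambda=[0,R]$ and $g_t(\lambda)=g(\lambda)=\beta\lambda$, where $\beta=\min\{G,R/(2\epsilon T)\}$. Starting from $\lambda_0=R$, the first $T$ iterates are at least $R/2$. Therefore
$$\Delta_T\ge\tfrac14\min\{GR,\ R^2/(\epsilon T)\}.$$
When $T<2K$, we have $R^2/(\epsilon T)>\epsilon B^2/2$, so this second example suffices on its own. By (17), the two examples give the lower bound for every $T$. ∎

## Appendix B: Proof of (15)

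This is a standard chaining argument. Fix $I\in\mathcal D_j$ and write $\eta=\eta_j\le R$. The function
$$\mu(u,u')=\max_{I'\subseteq I}|e_{I'}(u)-e_{I'}(u')|$$
is a continuous random pseudometric on $\Lambda$.

A maximum of $N$ random variables has $L^q$ norm at most $N^{1/q}$ times the largest of their norms. Every subinterval of $I$ is a disjoint union of dyadic intervals, with at most two of each length. Since $H-1/q\ge1/4$,
$$\|\mu(u,u')\|_{L^q}\le2\sigma\sum_{i=0}^j2^{(j-i)/q}2^{iH}\|u-u'\|\le\sigma'\|u-u'\|,\qquad\sigma'=13\sigma2^{jH}.$$

For $k\ge0$, let $\mathcal N_k$ be a maximal $\eta2^{-k}$-separated subset of $\Lambda$. A volume comparison gives $|\mathcal N_k|\le(3R2^k/\eta)^K$. For $k\ge1$, assign to each $y\in\mathcal N_k$ a parent $y^-\in\mathcal N_{k-1}$ within distance $\eta2^{1-k}$. Define
$$V=\sum_{k\ge1}\max_{y\in\mathcal N_k}\mu(y,y^-),\qquad V'=\max_{y\ne z\in\mathcal N_0}\frac{\mu(y,z)}{\|y-z\|},$$
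where an empty maximum is zero. Since $K/q\le1/2$,
$$\|V\|_{L^q}\le5\sigma'\eta(3R/\eta)^{K/q},\qquad\|V'\|_{L^q}\le\sigma'(3R/\eta)^{2K/q}.$$

Following parents from any net point leads to a point of $\mathcal N_0$ within distance $2\eta$. Therefore
$$\mu(u,u')\le2V+V'(\|u-u'\|+4\eta)$$
for all net points, and by continuity on all of $\Lambda$. Hence $b_I\le2V/\eta+4V'$. Substituting $R/\eta=2^{(J-j)/2}$ gives (15). ∎

## Appendix C: Proof of Lemma 2

The use of Meyer's inequalities to bound such moments follows Nourdin and Nualart [19].

Let $\mathcal L=\sum_i(\partial_i^2-y_i\partial_i)$ be the Ornstein–Uhlenbeck operator on $\mathbb R^N$ with the standard Gaussian measure. If a polynomial $\Phi$ satisfies $\mathbb E\Phi=0$ and $\mathbb E\nabla\Phi=0$, then
$$c_q^{-1}\|\nabla^2\Phi\|_{L^q}\le\|\mathcal L\Phi\|_{L^q}\le c_q\|\nabla^2\Phi\|_{L^q}.\tag{20}$$
Matrices carry the Frobenius norm, and $c_q$ depends only on $q$. This is Meyer's inequality of order two [20, Theorem 1.5.1], with the lower-order term removed by two applications of the vector-valued Gaussian Poincaré inequality in $L^q$ [21].

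It suffices to show that every $\psi\in L^q$ with zero Gaussian mean satisfies
$$\Big\|\sum_{t<m}\psi(\varphi_t)\Big\|_{L^q}\le Cm^H\|\psi\|_{L^q},\tag{21}$$
with $C$ independent of $m$ and $\psi$. Indeed, $e_t(u)-e_t(u')$ is such a function of $\varphi_t$, and it is bounded by $2G\|u-u'\|$.

By density, take $\psi$ to be a polynomial. Write $\psi(z)=\langle\beta,z\rangle+\psi_2(z)$, where $\psi_2$ contains only Hermite terms of degree at least two. Then $\|\beta\|\le\|\psi\|_{L^2}$, and $\|\psi_2\|_{L^q}\le c_q\|\psi\|_{L^q}$ after enlarging $c_q$. The linear part sums to a Gaussian variable, which obeys (21) by (16).

Hermite polynomials of degree $k$ are eigenfunctions of $\mathcal L$ with eigenvalue $-k$. So $\psi_2=\mathcal L\chi$ for a polynomial $\chi$ with no Hermite terms of degree below two.

Represent $\varphi_t=\Gamma_ty$ for $t<m$, where $y$ is a standard Gaussian vector and $\Gamma_k\Gamma_t^{\mathsf T}=\operatorname{diag}(\kappa_i(t-k))$. Put $\Phi(y)=\sum_{t<m}\chi(\Gamma_ty)$. Then $\mathbb E\Phi=0$ and $\mathbb E\nabla\Phi=0$. Since $\Gamma_t\Gamma_t^{\mathsf T}$ is the identity, $\mathcal L\Phi=\sum_{t<m}\psi_2(\varphi_t)$. Furthermore,
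$$\|\nabla^2\Phi\|^2=\Big\|\sum_{t<m}\Gamma_t^{\mathsf T}\nabla^2\chi(\varphi_t)\Gamma_t\Big\|^2\le\sum_{k,t<m}\max_i\kappa_i(t-k)^2\,\|\nabla^2\chi(\varphi_k)\|\,\|\nabla^2\chi(\varphi_t)\|.$$
Taking $L^{q/2}$ norms and using (16) gives $\|\nabla^2\Phi\|_{L^q}\le Cm^H\|\nabla^2\chi\|_{L^q}$. Applying (20) to both $\Phi$ and $\chi$ proves (21). ∎

## References

[1] A. S. Bedi and K. Rajawat, "Network resource allocation via stochastic subgradient descent: Convergence rate," arXiv:1702.08054, 2017.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] R. H. Clarke, "A statistical theory of mobile-radio reception," *Bell Syst. Tech. J.*, vol. 47, 1968.

[5] W. E. Leland, M. S. Taqqu, W. Willinger, and D. V. Wilson, "On the self-similar nature of Ethernet traffic (extended version)," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

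[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," in *Proc. IEEE CDC*, 2010.

[7] L. Huang and M. J. Neely, "Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics," arXiv:1008.0200, 2010.

[8] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, 2012.

[9] S. Chandak, A. Yadav, A. Ozgur, and N. Bambos, "Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis," arXiv:2603.19648, 2026.

[10] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*. Prentice-Hall, 1995.

[11] Y. Lu, S. Y. Meng, and C. De Sa, "A general analysis of example-selection for stochastic gradient descent," in *Proc. ICLR*, 2022.

[12] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse," arXiv:1810.09180.

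[13] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," in *Proc. NeurIPS*, 2022.

[14] Z. Liu and Z. Zhou, "Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization," in *Proc. ICML*, 2025.

[15] M. Maxwell and M. Woodroofe, "Central limit theorems for additive functionals of Markov chains," *Ann. Probab.*, vol. 28, 2000.

[16] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Ann. Probab.*, vol. 33, 2005.

[17] I. Norros, "A storage model with self-similar input," *Queueing Syst.*, vol. 16, 1994.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] I. Nourdin and D. Nualart, "The functional Breuer–Major theorem," *Probab. Theory Related Fields*, vol. 176, 2020.

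[20] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.
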